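\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{Approximating the Core of Participatory Budgeting\\ for All Monotone Convex Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core of a divisible participatory budgeting problem is non-empty whenever preferences are continuous, monotone and convex. Efficient algorithms for it have needed more structure, such as homogeneous or separable utility functions. We show that no further structure is needed for a constant approximation. Our randomized polynomial time protocol finds, with high probability, an allocation that no coalition can block using a $1/(2+\epsilon)$ fraction of its share of the budget. For non-negative concave utilities, a variant ensures that no coalition with its full share can raise all its members' utilities by more than a factor $4/3+\epsilon$.

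The protocol never sees a utility function. With $k$ projects, it puts $O(\epsilon^{-3}k^2\log k)$ comparisons between two hypothetical allocations to randomly sampled voters. We prove that any constant approximation needs $\Omega(k^2)$ yes/no answers from anonymously sampled voters. With $n$ voters and fixed $\epsilon$, the gain from misreporting is $O(k^2\log k/n)$.

Finally, we show that a gain of order $1/n$ must be tolerated, and we determine the price of refusing it. Consider approval ballots, saturating utilities, and equally expensive projects whose total cost is a fixed multiple $\kappa$ of the budget. As $n,k\to\infty$, the best approximation to the core by a truthful mechanism tends to exactly $\kappa$. This is what one obtains by ignoring the ballots.
\end{abstract}

\section{Introduction}
A city that runs a participatory budgeting election has to turn a little information from each resident into one spending plan. Fain, Goel and Munagala~\cite{FGM} proposed the core as the standard of fairness for such a plan: no group of residents should be able to do better with its proportional share of the money. They computed core allocations for a class of separable utilities. For homogeneous utilities, they also described an elicitation scheme and an approximately truthful mechanism. They left open what can be computed for more general utilities, and how to elicit them.

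These questions matter because a city does not know the form of its residents' preferences. Two libraries may be substitutes, a station and a bus line may be complements, and a playground may be worthless beyond a certain size. The existence of the core does not depend on such details, since it needs only convexity~\cite{Foley}. We ask how much of this generality survives when the outcome must be computed efficiently from simple questions.

\paragraph{Model of Fairness:}
We have $k$ projects and $n$ voters. An \emph{allocation} is a vector $\x\in\R^k_+$, and it is feasible if $\|\x\|_1\le B$. We set $B=1$ except in Section~\ref{sec:truthful}. Voter $i$ has a utility function $U_i:\R^k_+\to\R$. The core can be relaxed by taxing either the money or the gains of a deviating group.

\begin{definition}
A feasible $\x$ is in the \textbf{$\beta$-budget core} if there are no non-empty set $S$ of voters and allocation $\y$ with $\|\y\|_1\le \frac{|S|}{\beta n}B$ and $U_i(\y)>U_i(\x)$ for all $i\in S$.
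\end{definition}

\begin{definition}
For non-negative utilities, a feasible $\x$ is in the \textbf{$\alpha$-utility core} if there are no non-empty $S$ and $\y$ with $\|\y\|_1\le \frac{|S|}{n}B$ and $U_i(\y)>\alpha U_i(\x)$ for all $i\in S$.
\end{definition}

Both notions are the core when the factor is $1$. The second is the multiplicative approximation of~\cite{FGM}. The first depends only on how voters rank allocations, as the core itself does. For non-negative concave utilities, the $\beta$-budget core is contained in the $\beta$-utility core, because $U_i(\y/\beta)\ge U_i(\y)/\beta$.

\paragraph{Two Examples:}
Maximizing Nash welfare gives no constant approximation to the budget core. In an example from~\cite{FGM}, half of the voters have utility $x_1$ and the other half have utility $x_2^a$. Nash welfare spends $a/(1+a)$ on the second project. This vanishes as $a\to0$, although nobody's ranking changes.

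Averaging a sequence of allocations that is fair over time can also fail. A voter with utility $\min(x_1,c)$ may receive $x_1=c$ in $99\%$ of the rounds and nothing in the rest. She almost never has a complaint, yet the average leaves her wanting more. Our protocol deals with this by also asking about smaller and larger copies of the current allocation.

\paragraph{High-level goals:} We address three questions.
\begin{itemize}
\item Is convexity alone enough to approximate the core in polynomial time?
\item How many yes/no answers from the voters does this take?
\item How small can the incentive to misreport be made before fairness is lost?
\end{itemize}

\subsection{Utility Functions}
\begin{definition}\label{def:convex}
A function $U:\R^k_+\to\R$ represents {\sc Convex} preferences if it is continuous, non-decreasing and quasi-concave, and $U(\y)>U(\z)$ implies $U(\lambda\y+(1-\lambda)\z)>U(\z)$ for all $\lambda\in(0,1]$.
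\end{definition}

This is the usual convexity assumption of equilibrium theory. It covers every continuous non-decreasing concave function, and every continuous strictly increasing transform of one. It allows kinks, satiation, and any mix of substitutes and complements.

We also consider the model that~\cite{FGM} used for election data. With unit costs, a voter who approves the set $A_i$ of projects has the {\sc Saturating} utility $U_i(\x)=\sum_{j\in A_i}\min(x_j,1)$.

\subsection{Truthfulness and Mechanisms}
\begin{definition}
A randomized mechanism is \textbf{$\delta$-truthful} if, whatever the others report, a misreport raises a voter's expected utility by at most $\delta$ times the range of her utility over feasible allocations.
\end{definition}

\subsection{Our Results}
Our main result is a protocol whose only access to the voters is the question ``do you strictly prefer $\z'$ to $\z$?'' The two allocations are hypothetical, and may cost up to $O(1/\epsilon)$ times the budget. The protocol has a \emph{scaled} and an \emph{unscaled} version.

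\begin{theorem}\label{thm:main}
Let all voters have {\sc Convex} preferences, and let $\epsilon\in(0,\frac1{10}]$ and $\xi\in(0,1)$. The protocol puts
$$T=\left\lceil 2k^2\epsilon^{-3}\ln(2k/\xi)\right\rceil$$
comparisons to independent, uniformly random voters, and uses $O(kT)$ arithmetic operations and random draws. It produces feasible allocations $\x^1,\dots,\x^T$ and outputs their average $\bar\x$. For each version, the following holds with probability at least $1-\xi$.
\begin{enumerate}[(a)]
\item Scaled version: $\bar\x$ is in the $(2+O(\epsilon))$-budget core.
\item Unscaled version: if the utilities are non-negative and concave, $\bar\x$ is in the $(\frac43+O(\epsilon))$-utility core. If they are also homogeneous of degree one, the factor is $1+O(\epsilon)$.
\item Unscaled version: for every $\y$, the expected fraction of voters who strictly prefer $\y$ to a uniformly random $\x^t$ is at most $(1+O(\epsilon))\|\y\|_1$.
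\end{enumerate}
Both versions are $(T/n)$-truthful.
\end{theorem}

The number of questions does not depend on $n$, or on any smoothness or curvature parameter. When $n\gg T^2$, it is likely that nobody is asked twice, so each voter contributes at most one bit. Part (c) says that the factor $2$ disappears if a stable lottery is an acceptable outcome. Corollary~\ref{cor:general} extends the guarantees to general convex constraints, and so to economies with several resources and with private goods. We do not know whether the factors $2$ and $4/3$ are optimal.

The number of questions is optimal up to the logarithm. Theorem~\ref{thm:queries} shows that any constant approximation needs $\Omega(k^2)$ yes/no answers from anonymously sampled voters, even if each voter cares about a single project.

The order $1/n$ of the incentive guarantee is also necessary, and below it ballots are useless in the worst case. Consider {\sc Saturating} utilities with unit costs and a budget of $k/\kappa$, where $\kappa>1$ is fixed. Funding a $1/\kappa$ fraction of every project is truthful and lies in the $\kappa$-utility core. Theorem~\ref{thm:truthful} shows that, for every $\alpha<\kappa$ and all large $n$ and $k$, no truthful mechanism achieves the factor $\alpha$. The same holds for $(c/n)$-truthful mechanisms with a small constant $c$. On the bad profile, $99\%$ of the voters could fund $99\%$ of their approved projects with $1\%$ of the budget.

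\subsection{Related Work}
\paragraph{Computation.} The convex program of~\cite{FGM} computes a Lindahl equilibrium for non-satiating separable utilities. Kroer and Peters~\cite{KP} give one for linear utilities with funding caps. Nash welfare is the standard route to utility approximations; see for instance~\cite{MSWW}. A recent paper~\cite{Approx} studies algorithms and hardness for multiplicative approximations of the core with divisible goods. We make no claim about how our constant $4/3$ compares with its bounds. To our knowledge, Theorem~\ref{thm:main}(a) is the first polynomial time constant approximation for arbitrary convex preferences. The indivisible problem has a separate literature, in which the core of approval elections was recently shown to be non-empty~\cite{BGP}.

Several ideas in our proof have precedents. Stable lotteries and the budget relaxation were studied in~\cite{CJMW,JMW}. The use of no-regret learning to satisfy equilibrium conditions on average is developed in~\cite{EVI}. Our random scale is closest to the random incomes in the ordinal Lindahl equilibrium of Song and Nguyen~\cite{SN}, and is related to the convex potentials of~\cite{CLRVW}. The algorithm of~\cite{SN} is polynomial in the size of an explicit set of comparison outcomes. Here the possible deviations form a $k$-dimensional continuum.

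\paragraph{Elicitation.} In~\cite{FGM} and in iterative local voting~\cite{ILV}, a sampled voter reports her best point in a small ball, and the guarantees hold for specific families of utilities. We ask for a single bit, using a random threshold in the manner of~\cite{BDM}. Our lower bound adapts arguments for distribution estimation under communication constraints~\cite{HOW,ACLST}.

\paragraph{Incentives.} Truthfulness conflicts with exact fairness and efficiency axioms for approval ballots, both in budget division~\cite{ABM,BBPS} and in committee elections~\cite{Peters}. Aziz, Lederer and Vollen~\cite{ALV} relax truthfulness in response. Theorem~\ref{thm:truthful} relaxes fairness and finds the optimal factor. The mechanism of~\cite{FGM} borrows an algorithm from differential privacy. We borrow a lower bound technique from that field, the fingerprinting method~\cite{BUV,SU}.

\subsection{Roadmap}
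Section~\ref{sec:core} proves Theorem~\ref{thm:main}. Section~\ref{sec:queries} bounds the number of questions from below. Section~\ref{sec:truthful} treats truthful mechanisms.

\section{Convex Preferences: Elicitation and Computation}\label{sec:core}
A Lindahl equilibrium certifies the core through personalized prices. The prices of each project sum to at most its cost, and anything a voter prefers to the outcome is too expensive for her. We build an approximate certificate of this kind. We first turn one comparison into an estimate of a voter's prices. We then balance these prices on average over time. Finally, we show that the averaged prices certify the averaged allocation.

\subsection{Prices from One Comparison}
Let $\eta=\epsilon^3/(3k^2)$. Given an allocation $\x>0$ and a scale $\theta>0$, the \emph{question at $(\x,\theta)$} is the following. Draw $\omega\in[0,1]^k$, $j\in[k]$ and $s\in[0,1]$ independently and uniformly. Set
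$$z_m=\frac{(1-\epsilon\omega_m)x_m}{\theta}\quad(m\in[k]),\qquad \vv=\frac{x_j\mathbf{e}_j-s\x}{\theta},$$
and ask whether $U_i(\z+\eta\vv)>U_i(\z)$. In words, the voter is offered a small percentage increase in project $j$, together with a cut of $s$ times that percentage in every project. Since $|v_m|\le x_m/\theta$, the points $\z\pm\eta\vv$ are positive.

Record $\hat\p=(k/x_j)\mathbf{e}_j$ if she says yes, and $\hat\p=0$ otherwise. Let $\p_i(\x,\theta)=\E[\hat\p]$. Its $j$-th coordinate is $\Pr[\text{yes}\mid j]/x_j$.

\begin{lemma}\label{lem:prices}
Let voter $i$ have {\sc Convex} preferences, and let $x_j\ge\epsilon/k$ for all $j$. Then:
\begin{enumerate}[(i)]
\item $\p_i(\x,\theta)\cdot\x\le1$.
\item If $U_i(\y)>U_i(\x/\theta)$, then $(\p_i(\x,\theta)+\epsilon\one)\cdot\y\ge(1-\epsilon)/\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U_i$ and fix $\z$. Suppose that $K=\{\y\ge0:U(\y)>U(\z)\}$ is non-empty. This set is convex, is closed upward, and does not contain $\z$. So there is a non-zero $\g\ge0$ with $\g\cdot\y\ge\g\cdot\z>0$ on $K$. In fact, for all $\y\ge 0$,
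\begin{equation}\label{eq:support}
U(\y)>U(\z)\ \Rightarrow\ \g\cdot\y>\g\cdot\z,\qquad\quad U(\y)\ge U(\z)\ \Rightarrow\ \g\cdot\y\ge\g\cdot\z.
\end{equation}
The first implication holds because, by continuity, a slightly smaller multiple of $\y$ is still in $K$. The second holds because, by Definition~\ref{def:convex}, the open segment from $\y$ to a point of $K$ lies in $K$. Let $q_j=g_jx_j/(\g\cdot\x)$. Then $\sum_jq_j=1$, and $\g\cdot\vv>0$ if and only if $s<q_j$.

By (\ref{eq:support}), a yes implies $s<q_j$. Hence $\sum_j\Pr[\text{yes}\mid\z,j]\le1$. This also holds if $K$ is empty, since the answer is then always no. Averaging over $\z$ proves (i).

For (ii), note that $\z\le\x/\theta$, so $\y\in K$ for every $\z$. Call $\z$ a \emph{peak} for the direction $\vv$ if
$$U(\z-\eta\vv)<U(\z)\qquad\text{and}\qquad U(\z+\eta\vv)\le U(\z).$$
If $s<q_j$, then (\ref{eq:support}) gives $U(\z-\eta\vv)<U(\z)$, so either the answer is yes or $\z$ is a peak. Therefore
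\begin{equation}\label{eq:peak}
\sum_j\frac{y_j}{x_j}\Big(\Pr[\text{yes}\mid\z,j]+\Pr[\text{peak}\mid\z,j]\Big)\ \ge\ \sum_j\frac{y_j}{x_j}q_j\ =\ \frac{\g\cdot\y}{\g\cdot\x}\ \ge\ \frac{\g\cdot\z}{\g\cdot\x}\ \ge\ \frac{1-\epsilon}{\theta}.
\end{equation}

It remains to show that peaks are rare. Fix $j$ and $s$, and hence $\vv$. The point $\z$ is uniform in a box with sides $\epsilon x_m/\theta$. Let $Z$ be the set of peaks in this box.

We claim that $\z$ and $\z'=\z+r\eta\vv$ cannot both be peaks when $r$ is a positive integer. If $U(\z)\ge U(\z')$, quasi-concavity gives $U(\z'-\eta\vv)\ge U(\z')$, so $\z'$ is not a peak. If $U(\z')>U(\z)$, Definition~\ref{def:convex} gives $U(\z+\eta\vv)>U(\z)$, so $\z$ is not a peak.

Thus the translates $Z+r\eta\vv$, for $r=0,\dots,\lfloor\epsilon/(k\eta)\rfloor$, are disjoint. They all fit in a box whose sides are $1+1/k$ times as long as the original ones. Comparing volumes,
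$$\Pr[\text{peak}\mid j,s]\le(1+1/k)^k\cdot\frac{k\eta}{\epsilon}\le\frac{\epsilon^2}{k}\le\epsilon x_j.$$
Averaging (\ref{eq:peak}) over $\z$ now proves (ii).
\end{proof}

\subsection{The Protocol}
The two versions differ only in the distribution of $\theta$. In the unscaled version, $\theta=1$. In the scaled version, let $R=\lceil1/\epsilon\rceil$ and $\theta_r=2r/R$, and set
\begin{equation}\label{eq:scale}
\Pr[\theta=\theta_r]=\frac{\theta_r}{R+1},\qquad r=1,\dots,R.
\end{equation}
These probabilities sum to one.

\begin{framed}
\noindent Let $\gamma=\epsilon^2/k^2$ and $\w^1=\one$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $\x^t=(1-\epsilon)\,\w^t/\|\w^t\|_1+(\epsilon/k)\one$.
\item Draw a uniformly random voter and a scale $\theta$. Ask her the question at $(\x^t,\theta)$, and record $\hat\p^t$.
\item Set $w^{t+1}_j=w^t_j(1+\gamma\hat p^t_j)$ for all $j$.
\end{enumerate}
Output $\bar\x=\frac1T\sum_t\x^t$.
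\end{framed}

For the analysis, give each voter $i$, whether or not she was asked, the price vector
$$\bpi_i=\frac1T\sum_{t=1}^T\E_\theta\big[\p_i(\x^t,\theta)+\epsilon\one\big]\ \ge\ 0.$$

\begin{lemma}\label{lem:balance}
With probability at least $1-\xi$, every $\y\ge0$ satisfies
\begin{equation}\label{eq:balance}
\frac1n\sum_i\bpi_i\cdot\y\le(1+5\epsilon)\|\y\|_1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\p^t=\frac1n\sum_i\E_\theta[\p_i(\x^t,\theta)]$, which is the expectation of $\hat\p^t$ given the earlier rounds. Lemma~\ref{lem:prices}(i) gives $\p^t\cdot\w^t\le\|\w^t\|_1/(1-\epsilon)$. So each round multiplies the total weight by at most $1+\gamma/(1-\epsilon)$ in expectation. By Markov's inequality, with probability at least $1-\xi/2$,
$$\|\w^{T+1}\|_1\le\frac{2k}{\xi}\exp\Big(\frac{\gamma T}{1-\epsilon}\Big).$$

Next, $\gamma\hat p^t_j\le\gamma k^2/\epsilon=\epsilon$, so $1/(1+\gamma\hat p^t_j)\le1-\gamma\hat p^t_j/(1+\epsilon)$. It follows that
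$$\frac{1}{w_j^{t+1}}\exp\Big(\frac{\gamma}{1+\epsilon}\sum_{t'\le t}p_j^{t'}\Big)$$
is a non-negative supermartingale that starts at $1$. With probability at least $1-\xi/2$, its final value is at most $2k/\xi$ for every $j$. When both events hold, taking logarithms gives
$$\frac1T\sum_tp^t_j\le(1+\epsilon)\Big(\frac1{1-\epsilon}+\frac{2\ln(2k/\xi)}{\gamma T}\Big)\le(1+\epsilon)\Big(\frac1{1-\epsilon}+\epsilon\Big)\le1+4\epsilon$$
for every $j$. Adding the term $\epsilon\one$ proves (\ref{eq:balance}).
\end{proof}

\subsection{From Average Prices to the Core}
The next lemma is the reason for the distribution (\ref{eq:scale}). That distribution makes our bound on the price of $\y$ in each round linear in the scale at which the voter stops being satisfied. Convexity of her preferences controls the average of these scales.

\begin{lemma}\label{lem:scale}
In the scaled version, $U_i(\y)>U_i(\bar\x)$ implies $\bpi_i\cdot\y>(1-\epsilon)^2/2$.
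\end{lemma}
\begin{proof}
Let $r_t$ be the largest $r\in[R]$ with $U_i(\x^t/\theta_r)\ge U_i(\y)$, and let $r_t=0$ if there is none. Put $\theta_0=0$ and $\Theta=\sum_t\theta_{r_t}$. If $\Theta\ge T$, then
$$\bar\x\ \ge\ \frac1\Theta\sum_{t:\,r_t>0}\x^t\ =\ \sum_{t:\,r_t>0}\frac{\theta_{r_t}}{\Theta}\cdot\frac{\x^t}{\theta_{r_t}}.$$
The right side is a convex combination of points with utility at least $U_i(\y)$. This gives $U_i(\bar\x)\ge U_i(\y)$, a contradiction. So $\Theta<T$, that is, $\frac1T\sum_tr_t<R/2$.

In round $t$, Lemma~\ref{lem:prices}(ii) applies at every scale $\theta_r$ with $r>r_t$. The other scales contribute non-negative amounts. Hence
$$\bpi_i\cdot\y\ \ge\ \frac1T\sum_t\sum_{r>r_t}\frac{\theta_r}{R+1}\cdot\frac{1-\epsilon}{\theta_r}\ =\ \frac{1-\epsilon}{R+1}\cdot\frac1T\sum_t(R-r_t)\ >\ \frac{(1-\epsilon)R}{2(R+1)}\ \ge\ \frac{(1-\epsilon)^2}{2}.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
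Assume that (\ref{eq:balance}) holds.

(a) Suppose that all voters in a non-empty set $S$ strictly prefer $\y$ to $\bar\x$. Summing Lemma~\ref{lem:scale} over $S$ gives
$$\frac{|S|}{n}\cdot\frac{(1-\epsilon)^2}{2}<(1+5\epsilon)\|\y\|_1.$$
So $\bar\x$ is in the $\beta$-budget core for $\beta=2(1+5\epsilon)/(1-\epsilon)^2$.

(b) Suppose that $\|\y\|_1\le|S|/n$ and $U_i(\y)>\alpha U_i(\bar\x)$ for all $i\in S$. By (\ref{eq:balance}), some $i\in S$ has $\bpi_i\cdot\y\le1+5\epsilon$. For this voter, let
$$u_t=U_i(\x^t)/U_i(\y),\qquad c_t=(\p_i(\x^t,1)+\epsilon\one)\cdot\y.$$
The average of $c_t$ is $\bpi_i\cdot\y$. By concavity, the average of $u_t$ is less than $1/\alpha$.

If $u_t<\lambda\le1$, then $U_i(\lambda\y)\ge\lambda U_i(\y)>U_i(\x^t)$. Lemma~\ref{lem:prices}(ii), applied to $\lambda\y$, gives $c_t\ge(1-\epsilon)/\lambda\ge4(1-\epsilon)(1-\lambda)$. Letting $\lambda$ decrease to $u_t$, we obtain $c_t\ge4(1-\epsilon)(1-u_t)$. This bound is trivial when $u_t\ge1$. Averaging over $t$,
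$$1+5\epsilon>4(1-\epsilon)(1-1/\alpha).$$
This is false for a suitable $\alpha=\frac43+O(\epsilon)$.

If $U_i$ is homogeneous of degree one, then $c_t\ge(1-\epsilon)/\lambda$ for every $\lambda>u_t$. So $u_t>0$ and $c_t\ge(1-\epsilon)/u_t$. Jensen's inequality gives $1+5\epsilon>(1-\epsilon)\alpha$, which is false for a suitable $\alpha=1+O(\epsilon)$.

(c) By Lemma~\ref{lem:prices}(ii), $\bpi_i\cdot\y\ge(1-\epsilon)\Pr_t[U_i(\y)>U_i(\x^t)]$. Average over $i$ and apply (\ref{eq:balance}).

Finally, the voters are drawn independently of all reports. A given voter is asked with probability at most $T/n$, and otherwise her report has no effect.
\end{proof}

\subsection{Beyond a Single Budget}
Let $\mathcal{X}\subseteq[0,1]^k$ be a closed convex set of feasible allocations that contains $0$ and every $\mathbf{e}_j$. Any bounded system of packing constraints with positive capacities takes this form after a change of units. A coalition $S$ may now choose from $\frac{|S|}{n}\mathcal{X}$, or from $\frac{|S|}{\beta n}\mathcal{X}$ in the $\beta$-budget core. Private goods with equal endowments are the case in which coordinates are pairs of a voter and a good.

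\begin{corollary}\label{cor:general}
Given an oracle for Euclidean projection onto $\mathcal{X}$, the guarantees (a) and (b) of Theorem~\ref{thm:main} can be achieved with a number of comparisons, operations and projections that is polynomial in $k$, $1/\epsilon$ and $\log(1/\xi)$.
\end{corollary}
\begin{proof}
Use the questions and prices above with $\epsilon'=\epsilon/k$ in place of $\epsilon$. Choose $\w^t\in\mathcal{X}$ by online gradient ascent on the gains $\hat\p^t$, and set $\x^t=(1-\epsilon')\w^t+(\epsilon'/k)\one\in\mathcal{X}$. The gains have norm at most $\rho=k^2/\epsilon'$, and $\mathcal{X}$ has diameter at most $\sqrt k$. The regret bound of~\cite{Zinkevich} therefore gives $\sum_t\hat\p^t\cdot(\y-\w^t)=O(\rho\sqrt{kT})$ for all $\y\in\mathcal{X}$.

For a polynomial $T$, this is at most $\epsilon'T$. By Azuma's inequality, with probability at least $1-\xi$, the time averages of $(\hat\p^t-\p^t)\cdot\w^t$ and of each $\hat p^t_j-p^t_j$ are also at most $\epsilon'$ in absolute value. Since $\p^t\cdot\w^t\le1/(1-\epsilon')$, we get $\frac1n\sum_i\bpi_i\cdot\y\le1+O(\epsilon)$ for all $\y\in\mathcal{X}$. This replaces (\ref{eq:balance}), and the rest of the proof is unchanged.
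\end{proof}

\section{Linear Utilities: The Number of Questions}\label{sec:queries}
A \emph{polling protocol} asks arbitrary yes/no questions, which it may choose adaptively and at random. Each question goes to an independent, uniformly random voter, and the protocol sees only the answer. The protocol of Section~\ref{sec:core} has this form. Say that a voter has \emph{type} $j$ if her utility is $x_j$. For such voters the two approximate cores coincide.

\begin{theorem}\label{thm:queries}
Let $\alpha\ge1$ and $k\ge\lceil12\alpha\rceil$. Suppose that a polling protocol with $T$ questions outputs an allocation in the $\alpha$-utility core with probability at least $2/3$, for every electorate made up of these $k$ types. Then $T=\Omega(k^2/\alpha^4)$.
\end{theorem}
\begin{proof}
Let $d=\lceil12\alpha\rceil$ and $h=\lfloor k/d\rfloor$. For $H\subseteq[k]$, consider the electorate in which each type in $H$ has relative frequency $d$ and each other type has relative frequency $1$. We use sets of size $h$ and $h-1$, whose total weights $W$ and $W'=W-d+1$ lie in $[k,2k]$. Take $n$ to be a multiple of both. Let $\mathcal{D}_H$ be the joint distribution of the protocol's coins and the answers.

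Choose $H$ of size $h$, and then $j\in H$, uniformly at random. Consider the event $x_j\ge6/k$. Under $\mathcal{D}_H$ it has probability at least $2/3$, because the voters of type $j$ block unless $x_j\ge d/(\alpha W)\ge6/k$. Under $\mathcal{D}_{H\setminus j}$ it has probability at most $1/3$. Indeed, at most $k/6$ projects can receive $6/k$, and given $H\setminus j$, the index $j$ is uniform over at least $k/2$ projects. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
\E_{H,j}\big[\mathrm{KL}(\mathcal{D}_H\,\|\,\mathcal{D}_{H\setminus j})\big]\ge2/9.
\end{equation}

Now fix $H$ and one question. Let $b_j\in\{0,1\}$ be the answer of type $j$. Let $a$ and $a_j$ be the probabilities of a yes under $H$ and $H\setminus j$. If $a\in\{0,1\}$, then $a_j=a$ and the question contributes nothing. Otherwise we have
$$a_j-a=\frac{(d-1)(a-b_j)}{W'},\qquad a_j\ge\frac ad,\qquad1-a_j\ge\frac{1-a}{d}.$$
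The variance of the answer is $a(1-a)\ge\sum_{j\in H}\frac dW(a-b_j)^2$. Bounding each divergence by the $\chi^2$-divergence,
$$\sum_{j\in H}\mathrm{KL}(a\,\|\,a_j)\le\sum_{j\in H}\frac{(a-a_j)^2}{a_j(1-a_j)}\le\frac{d^4}{k^2}\sum_{j\in H}\frac{(a-b_j)^2}{a(1-a)}\le\frac{2d^3}{k}.$$
In the chain rule for $\mathrm{KL}(\mathcal{D}_H\,\|\,\mathcal{D}_{H\setminus j})$, the history is drawn from $\mathcal{D}_H$ for every $j$. So these divergences sum over $j\in H$ to at most $2d^3T/k$. With (\ref{eq:pinsker}), this gives $T\ge kh/(9d^3)$.
\end{proof}

\section{Saturating Utilities: The Price of Truthfulness}\label{sec:truthful}
In this section, projects have unit cost and $B=k/\kappa$ for a constant $\kappa>1$. Each voter reports a ballot $A_i\subseteq[k]$ and has a {\sc Saturating} utility. Mechanisms may be randomized, may treat voters differently, and may leave money unspent.

The allocation $x_j=1/\kappa$ gives every voter utility $|A_i|/\kappa$, so it is in the $\kappa$-utility core. These utilities are concave, so Theorem~\ref{thm:main}(b) improves $\kappa$ to nearly $4/3$ with $\delta=O(k^2\log k/n)$. We show that no improvement is possible when $\delta$ is a small multiple of $1/n$.

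\begin{theorem}\label{thm:truthful}
For every $\kappa>1$ and $\epsilon\in(0,\frac12]$, there are $c>0$ and $n_0$ with the following property. If $n,k\ge n_0$, then for every $(c/n)$-truthful mechanism there are a profile and a set $H$ of at most $\epsilon B$ projects such that, with probability at least $\epsilon/25$ over the outcome $\x$, at least $(1-\epsilon)n$ voters satisfy
$$A_i\ne\emptyset,\qquad|A_i\cap H|\ge(1-\epsilon)|A_i|,\qquad U_i(\x)\le\Big(\frac1\kappa+\epsilon\Big)|A_i|.$$
\end{theorem}

These voters can afford all of $H$, so they block by a factor of at least $(1-\epsilon)/(1/\kappa+\epsilon)$. The theorem also applies to the deterministic mechanism that outputs the vector $(\E[\min(x_j,1)])_j$, which is feasible and gives the same expected utilities. This yields the following.

\begin{corollary}
Fix $\kappa>1$. As $n,k\to\infty$, the best utility-core approximation that a truthful mechanism can guarantee tends to $\kappa$. This holds whether the guarantee concerns realized or expected utilities.
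\end{corollary}

The proof uses a large majority of \emph{narrow} voters, who approve few projects, and a small minority of \emph{broad} voters, who approve many more. To serve the majority, a mechanism must give each narrow voter some influence on the projects she approves. We arrange that broad voters have almost no such influence, whatever the mechanism does. A broad voter then gains by dropping approvals and posing as a narrow one.

\subsection{The Electorate}
Let $\sigma=\epsilon/10$, and fix an integer $b\ge1+2/\sigma$. Choose $a\in(0,1]$ so small that $\mu=a/(a+b)$ satisfies
\begin{equation}\label{eq:a}
ab\ln\frac1{\sigma\mu}\le\frac{\epsilon}{2\kappa}.
\end{equation}
Set $\Lambda=9/(\sigma^2\mu)$, $\lambda=e^{-\Lambda}$ and $c=\sigma\mu$. None of these constants depends on $n$ or $k$.

For each project $j$, draw two parameters, all independently. The first, $G_j$, has the Beta$(a,b)$ density, which is proportional to $g^{a-1}(1-g)^{b-1}$ and has mean $\mu$. The second, $Q_j$, has density $1/(\Lambda q)$ on $[\lambda,1]$, so $\E[Q_j]\le1/\Lambda$. Let $P_j=\lambda G_j\le Q_j$.

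In the random profile $\mathcal{P}_N$, a uniformly random set of $N$ voters is narrow and the rest are broad. Given the parameters, all approvals are independent. A narrow voter approves $j$ with probability $P_j$, and a broad voter approves it with probability $Q_j$.

Write $z_j=\min(x_j,1)$ for the mechanism's output, so that $U_i(\x)=\sum_{j\in A_i}z_j$ and $\sum_jz_j\le B$. Let $X_j^N\in[0,1]$ be the expectation of $z_j$ under $\mathcal{P}_N$, given all the parameters. It is a polynomial in the parameters.

\subsection{Bounding the Influence of the Majority}
We use the fingerprinting identity~\cite[Lemma 9]{SU}. If $I_1,\dots,I_m$ are independent bits with mean $p$ and $F$ is any real function of them, then
\begin{equation}\label{eq:finger}
\E\Big[F\cdot\sum_{i}(I_i-p)\Big]=p(1-p)\frac{d}{dp}\E[F].
\end{equation}
It follows by differentiating the probability of each bit string.

\begin{lemma}\label{lem:blind}
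Let $n\ge4/\sigma$ and let the mechanism be $(c/n)$-truthful. Then there is $N\ge(1-\sigma)n$ such that, under $\mathcal{P}_N$,
$$\E\Big[\sum_jG_jz_j\Big]\le\Big(\frac1\kappa+3\sigma\Big)\mu k.$$
\end{lemma}
\begin{proof}
Define
$$V_N=\sum_j\E[Q_jX^N_j]\in\Big[0,\frac k\Lambda\Big],\qquad C_N=\sum_j\E\Big[(1-Q_j)G_j\frac{\partial X_j^N}{\partial G_j}\Big].$$
Take a uniformly random broad voter in $\mathcal{P}_N$, and let $A$ be her ballot. By (\ref{eq:finger}), her expected utility is
$$V_N+\frac1{n-N}\sum_j\E\Big[Q_j(1-Q_j)\frac{\partial X_j^N}{\partial Q_j}\Big]\ \le\ V_N+\frac{k}{\Lambda(n-N)}.$$
The inequality holds because, for any polynomial $X$ with values in $[0,1]$ on $[\lambda,1]$,
$$\int_\lambda^1(1-q)X'(q)\,dq=\int_\lambda^1X(q)\,dq-(1-\lambda)X(\lambda)\le1.$$

Now let her report the ballot $A'$ that keeps each $j\in A$ independently with probability $P_j/Q_j$. The reported profile is distributed as $\mathcal{P}_{N+1}$, and she is a uniformly random narrow voter in it. Given the parameters, her identity and the reports, the probability that $j\in A$ is
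$$Q_j+\frac{1-Q_j}{1-P_j}\big(\one[j\in A']-P_j\big).$$
Indeed, this equals $1$ if $j\in A'$ and $(Q_j-P_j)/(1-P_j)$ otherwise. Apply (\ref{eq:finger}) to the narrow voters, noting that $P_j\,\partial/\partial P_j=G_j\,\partial/\partial G_j$. Her true expected utility after the misreport is then $V_{N+1}+C_{N+1}/(N+1)$.

Her utility has range at most $k$, so no misreport at any profile gains her more than $ck/n$. Therefore
$$\frac{C_{N+1}}{N+1}\le V_N-V_{N+1}+\frac{k}{\Lambda(n-N)}+\frac{ck}{n}.$$
Let $m=\lfloor\sigma n/2\rfloor\ge\sigma n/4$, and sum this over the $m$ values $N=n-2m,\dots,n-m-1$. The terms $V_N-V_{N+1}$ telescope, and the right sides total at most $2k/\Lambda+mck/n$. So some $N\ge(1-\sigma)n$ has
\begin{equation}\label{eq:C}
C_N\le\frac{8k}{\sigma\Lambda}+ck.
\end{equation}

We next bound $C_N$ from below. Let $f$ be the density of $G_j$. The function $gf(g)$ vanishes at $0$ and $1$, and
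$$-(gf(g))'=f(g)\Big(\frac{(b-1)g}{1-g}-a\Big)\ge f(g)\big((b-1)g-a\big).$$
Integrating by parts in $G_j$, and using $0\le X_j^N\le 1$,
$$C_N\ge\sum_j\E\big[(1-Q_j)X^N_j\big((b-1)G_j-a\big)\big]\ge(b-1)\Big(\E\Big[\sum_jG_jz_j\Big]-\frac k\Lambda\Big)-aB.$$
Our choice of $b$ gives $a/(b-1)\le(1+\sigma)\mu$. Together with (\ref{eq:C}),
$$\E\Big[\sum_jG_jz_j\Big]\le(1+\sigma)\frac{\mu k}{\kappa}+\frac{9k}{\sigma\Lambda}+ck\le\Big(\frac1\kappa+3\sigma\Big)\mu k.$$
\end{proof}

\subsection{The Blocking Coalition}
\begin{proof}[Proof of Theorem~\ref{thm:truthful}]
Draw the profile $\mathcal{P}_N$ given by Lemma~\ref{lem:blind}. By Markov's inequality, with probability at least $\sigma/2$,
\begin{equation}\label{eq:low}
\sum_jG_jz_j\le(1/\kappa+4\sigma)\mu k.
\end{equation}

Let $H=\{j:G_j\ge\sigma\mu\}$. The normalizing constant of the Beta density is $a(a+1)\cdots(a+b-1)/(b-1)!\le ab$. So $f(g)\le ab/g$, and (\ref{eq:a}) gives $\Pr[j\in H]\le\epsilon/(2\kappa)$.

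For a narrow voter $i$, let $D_{ij}=\one[j\in A_i]-P_j$, and define
$$\Gamma=\sum_{j,j'}\Big|\frac1N\sum_{i\text{ narrow}}D_{ij}D_{ij'}\Big|.$$
Given the parameters, each term with $j\ne j'$ is the absolute value of an average of $N$ independent centered variables in $[-1,1]$. Hence $\E[\Gamma]\le k+k^2/\sqrt N$.

Let $\ell=\lambda\mu k$. By the law of large numbers and Markov's inequality, the following events hold with probability tending to one as $n,k\to\infty$, uniformly over mechanisms:
$$|H|\le\epsilon B,\qquad\sum_jP_j\ge(1-\sigma)\ell,\qquad\Gamma\le\sigma^3\ell^2.$$
For large $n_0$, they hold together with (\ref{eq:low}) with probability at least $\epsilon/25$. Fix parameters and a profile for which this remains true over the mechanism's coins alone, and suppose that all four events occur.

Every $\w\in[0,1]^k$ satisfies $\frac1N\sum_i(\sum_jw_jD_{ij})^2\le\Gamma$, even if $\w$ depends on the profile. So at most $\sigma N$ narrow voters have $|\sum_jw_jD_{ij}|>\sigma\ell$. Apply this to $\w=\one$, to the indicator of the complement of $H$, and to $\w=\z$. Since $\sum_{j\notin H}P_j\le\sigma\ell$, at least $(1-3\sigma)N\ge(1-\epsilon)n$ voters satisfy
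$$|A_i|\ge(1-2\sigma)\ell,\qquad|A_i\setminus H|\le2\sigma\ell,\qquad U_i(\x)\le(1/\kappa+5\sigma)\ell.$$
With $\sigma=\epsilon/10$, these imply the three conditions of the theorem.
\end{proof}

The proof uses only misreports that drop approved projects, which is the classical form of free riding. The threshold $n_0$ that it gives is very large, so the theorem is an asymptotic statement.

\section{Conclusion}
Convexity of preferences, which guarantees that the core exists, also suffices to approximate it within a constant factor in polynomial time. A poll of about $k^2$ yes/no questions is enough, and no polling protocol can do with much less. Such a poll leaves each voter an incentive of order $1/n$ to misreport. In the saturating model with a fixed ratio of total cost to budget, removing that incentive asymptotically removes the whole worst-case benefit of holding a vote.

Several questions remain. We have no lower bound on the factor achievable with polynomially many comparisons, and it would be interesting to know whether $2$ is the threshold. The incentive $\delta$ needed for a non-trivial approximation lies between $c/n$ and $O(k^2\log k/n)$, and we do not know its dependence on $k$. Finally, our questions compare allocations that differ very slightly. A protocol with coarser comparisons and fewer rounds would be much easier to run in a real election.

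\end{document}
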